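# An Optimal Interior-Point Method for Convex Multicriteria Optimization in the Barrier-Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex multicriteria problem is usually solved by way of many scalar problems, and warm starts are known to make each of them cheaper. We determine by how much. The setting is a fixed number $n\ge 2$ of affine criteria with values in $[0,1]$ on a compact convex set. The set is accessed through a self-concordant barrier with parameter $\vartheta$, and an approximate analytic center is given. Our method approximates the whole efficient set to accuracy $\varepsilon$ in $O(\sqrt\vartheta\,\varepsilon^{-(n-1)/2})$ Newton steps. It solves any $M\le\varepsilon^{-(n-1)/2}$ weighted-sum problems in $O(\sqrt\vartheta\,(1+\ln(M^{-2/(n-1)}/\varepsilon)))$ steps per problem. For $\vartheta$ above an absolute constant and small $\varepsilon$, both bounds are optimal in the worst case, up to factors depending only on $n$. This holds among all randomized methods that may evaluate any derivatives of the barrier at any points.

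## 1 Introduction

The solution of a multicriteria problem is a whole set of efficient points. It is approximated by solving many scalar problems that share their feasible set and differ only in the weights given to the criteria. An interior-point method solves one of them to accuracy $\varepsilon$ in $O(\sqrt\vartheta\ln(\vartheta/\varepsilon))$ Newton steps, where $\vartheta$ is the barrier parameter [15]. How much of this work can be shared?

Fliege [9] showed that the cost per point can decrease as the number of points grows. For two criteria and normalized data, his method solves the problems on a weight grid of mesh $\delta$ in $O(\sqrt\vartheta\ln(\vartheta\delta/\varepsilon))$ steps each. The whole efficient set then takes $O(\sqrt\vartheta\,\varepsilon^{-1}\ln\vartheta)$ steps. This leaves open how far the decrease can go, and what the true cost of the efficient set is.

We answer both questions for every fixed number $n$ of criteria, in the model where the barrier is a black box. The criteria are normalized to $[0,1]$, and an approximate analytic center is given. For $\vartheta$ above an absolute constant and $\varepsilon$ below a constant depending on $n$, the worst-case number of barrier evaluations is of the exact order

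$$\sqrt\vartheta\;\varepsilon^{-(n-1)/2}\quad\text{for the whole efficient set,}$$

$$\sqrt\vartheta\;M\Big(1+\ln\frac{M^{-2/(n-1)}}{\varepsilon}\Big)\quad\text{for } M\le\varepsilon^{-(n-1)/2}\text{ given weight vectors.}$$

For two criteria the efficient set thus costs $\sqrt{\vartheta/\varepsilon}$. On a grid with $\delta^2\ge\varepsilon$, the factor $\ln(\vartheta\delta/\varepsilon)$ becomes $1+\ln(\delta^2/\varepsilon)$.

The main difficulty is the lower bound, which does not follow from a lower bound for one scalar problem. A product of $M$ hard problems multiplies the barrier parameter by $M$, and a single evaluation makes progress on all factors at once. We construct one barrier that contains arbitrarily many hard problems, with parameter and dimension independent of their number. Each evaluation helps with only one of them.

The exponent $(n-1)/2$ is classical for the *number of points* needed to approximate a convex body [6, 7]. For convergence rates of sandwich and outer approximation methods, counted in scalar problems, see Rote [17], Lammel and Küfer [12], and Ararat, Ulus and Umer [2]. Solving $\varepsilon^{-(n-1)/2}$ scalar problems from scratch exceeds our bound by a factor $\ln(\vartheta/\varepsilon)$. Counting points, on the other hand, says nothing about the work needed for each point. Warm starts with condition-dependent estimates were studied by Yıldırım and Wright [18], Fliege and Heseler [10], and Bergou, Diouane and Kungurtsev [4]. The lower bounds of Nesterov and Todd [16] and of Allamigeon, Gaubert and Vandame [1] concern short-step or path-following methods for a single objective. Those of Arjevani, Shamir and Shiff [3] concern functions with Lipschitz derivatives rather than barriers.

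## 2 Convex Multicriteria Optimization

### 2.1 The Problem

Let $G\subset\mathbb R^m$ be compact and convex with nonempty interior. Let $n\ge2$ and $d:=n-1$, and let $f:\mathbb R^m\to\mathbb R^n$ be affine with

$$f(G)\subseteq[0,1]^n .$$

Convex criteria are reduced to this form by epigraph variables [9, Section 2.2]. In that case $G$ and its barrier refer to the lifted set.

Put $e:=(1,\dots,1)^\top$ and $Z:=\{z\in\mathbb R^n\mid z\ge0,\ \langle e,z\rangle=1\}$.

**Definition 2.1** *A point $x\in G$ is an $\varepsilon$-solution for $z\in Z$ if $\langle z,f(x)\rangle\le\min_G\langle z,f\rangle+\varepsilon$. A finite set $X\subseteq G$ is an $\varepsilon$-approximation of the efficient set if it contains an $\varepsilon$-solution for every $z\in Z$.*

By the minimax theorem, $X$ is an $\varepsilon$-approximation if and only if every $x\in G$ admits an $\bar x\in\operatorname{conv}X$ with $f(\bar x)\le f(x)+\varepsilon e$. If a finite dominating set is wanted instead, it suffices to take a fine net in $\operatorname{conv}X$, at the price of doubling $\varepsilon$. This needs no further information about $G$.

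### 2.2 The Oracle Model

A *barrier with parameter* $\vartheta\ge1$ is a convex $C^3$ function $F:\operatorname{int}G\to\mathbb R$ that tends to infinity at the boundary and satisfies

$$|\dddot F|\le2\ddot F^{3/2},\qquad \dot F^2\le\vartheta\ddot F$$

along every line. Throughout, dots denote derivatives along an affinely parameterized line.

For $g=F+q$ with $q$ convex quadratic, possibly affine, we write $\|h\|_{x,g}:=\langle h,\nabla^2g(x)h\rangle^{1/2}$. The dual norm is $\|\cdot\|^\circ_{x,g}$, and the Newton decrement is $\lambda(g,x):=\|\nabla g(x)\|^\circ_{x,g}$. We call $x$ *centered for $g$* if $\lambda(g,x)\le1/10$. Norms without subscripts are Euclidean.

A method receives $f$, $\vartheta$, $\varepsilon$, and a point $x^0$ centered for $F$. It learns about $G$ only by calling an oracle at points of its choice.

- At $x\in\operatorname{int}G$, the oracle returns $F(x)$ and all derivatives of $F$ that exist at $x$.
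- At any other point, it reports that $x\notin\operatorname{int}G$ and returns a separating hyperplane of its own choosing.

A method may be randomized. It must succeed on every instance with probability at least $2/3$, and its cost is its worst-case expected number of calls. Our own method is deterministic and uses only $F$, $\nabla F$ and $\nabla^2F$ at interior points, with one call per Newton step and one at $x^0$.

The notation $O(\cdot)$ hides absolute constants, and $O_n(\cdot)$ hides constants that depend only on $n$.

The paper continues as follows. Section 3 collects tools from path-following. Section 4 presents the method, and Section 5 constructs the hard instances. Section 6 combines the two bounds.

## 3 Tools from Primal Path-Following

We use the following standard facts [14, Sections 4.1–4.2], [8, Section 2]. Here $g=F+q$ is as above, and $x^*$ is its minimizer.

**(S1)** If $r:=\|y-x\|_{x,g}<1$, then $y\in\operatorname{int}G$ and
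$$(1-r)^2\nabla^2g(x)\preceq\nabla^2g(y)\preceq(1-r)^{-2}\nabla^2g(x),\qquad\|\nabla g(y)-\nabla g(x)\|^\circ_{x,g}\le\frac r{1-r}.$$

**(S2)** If $\lambda(g,x)\le1/5$, one Newton step produces a centered point. If $x$ is centered, then
$$\|x-x^*\|_{x,g}\le1/9,\qquad\|x-x^*\|_{x^*,g}\le1/8,\qquad g(x)-g(x^*)\le1/100.$$

**(S3)** $\langle\nabla F(x),y-x\rangle\le\vartheta$ for all $x\in\operatorname{int}G$ and $y\in G$.

The next three lemmas are variants of known results, stated in the forms needed below.

**Lemma 3.1** *Let $x$ be centered for $tq+F$, where $t>0$. Then $q(x)\le\min_Gq+2\vartheta/t$. For $t'\ge t$, a point centered for $t'q+F$ is reached in $O(1+\sqrt\vartheta\ln(t'/t))$ Newton steps.*

**Proof:** The minimizer $x^*$ satisfies $t\nabla q(x^*)=-\nabla F(x^*)$, so (S3) gives $q(x^*)\le\min_Gq+\vartheta/t$. By (S2),
$$t(q(x)-q(x^*))\le1/100+F(x^*)-F(x)\le1/100+\sqrt\vartheta/8\le\vartheta .$$
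Replacing $t$ by $(1+\alpha)t$ does not decrease the Hessian and turns the gradient into $(1+\alpha)\nabla(tq+F)-\alpha\nabla F$. For $0\le\alpha\le1/(11\sqrt\vartheta)$ the decrement is therefore at most $1/5$, and (S2) applies. □

**Lemma 3.2** *For $x\in\operatorname{int}G$ and $y\in G$,*
$$\|y-x\|_{x,F}\le4\vartheta+3\max\{0,\langle\nabla F(x),x-y\rangle\}.$$

**Proof:** Put $r:=\|y-x\|_{x,F}$ and $a:=\langle\nabla F(x),x-y\rangle$, and assume $r>1$. Let $\phi(s):=F(x+s(y-x)/r)$. By (S1), $\phi''(s)\ge(1-s)^2$ on $[0,1)$, so $\phi'(1)\ge1/3-a/r$. By (S3), $(r-1)\phi'(1)\le\vartheta$. Hence $r\le1+3\vartheta+3\max\{0,a\}$. □

The scheme in the next proof is the one analyzed by Dvurechensky and Nesterov [8]. We count its steps by Riemannian length, as in [16].

**Lemma 3.3** *From any $x\in\operatorname{int}G$, a point centered for $g$ is reached in at most $1+12\sqrt D$ Newton steps, where $D:=\langle\nabla g(x),x-x^*\rangle$.*

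**Proof:** Let $b:=\nabla g(x)$, which we may assume nonzero. Let $x(\tau)$ minimize $g_\tau:=g-\tau\langle b,\cdot\rangle$, so that $x(1)=x$ and $x(0)=x^*$. Start with $\tau=1$. At a point $y$ centered for $g_\tau$, decrease $\tau$ by
$$h:=\min\{\tau,\ 1/(10\|b\|^\circ_{y,g})\}$$
and make one Newton step. By (S2), the new point is centered.

Put $v(\tau):=\|b\|^\circ_{x(\tau),g}$. Since $x'(\tau)=\nabla^2g(x(\tau))^{-1}b$, we have $\int_0^1v^2=D$. Self-concordance gives $|v'|\le v^2$, so $1/v$ is 1-Lipschitz. In every step but the last, (S1) and (S2) give $hv(\tau)\ge8/90$. Therefore
$$\int_{\tau-h}^\tau v\ge\ln(1+hv(\tau))\ge1/12 .$$
The claim follows from $\int_0^1v\le\sqrt D$. □

## 4 Solving Many Scalar Programs: a Library of Warm-Start Points

### 4.1 The General Idea

A small change of weights can move the minimizer across a whole face of $f(G)$. We therefore use a grid of reference points for a quadratic scalarization instead of a grid of weights. This adapts the projected net of Dudley [7] and of Bronshtein and Ivanov [6]. At accuracy $\eta$, a mesh of order $\sqrt\eta$ suffices, and neighbors in such a grid turn out to be only $O(\sqrt\vartheta)$ Newton steps apart.

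Let $H:=e^\perp$, and let $\pi(x)$ be the orthogonal projection of $f(x)$ onto $H$. Denote the linear part of $\pi$ by $P$. For $u\in H$ put
$$q_u(x):=\langle e/n,f(x)\rangle+\tfrac12\|\pi(x)-u\|^2 .$$
For $z\in Z$ and $\zeta:=z-e/n\in H$, expanding the square gives
$$q_u(x)+\langle\zeta,u\rangle+\tfrac12\|\zeta\|^2=\langle z,f(x)\rangle+\tfrac12\|\pi(x)-\zeta-u\|^2. \tag{1}$$
For $x\in G$ we also have $\|\pi(x)-\zeta\|\le\sqrt n/2+1\le n$.

Fix $0<\eta\le1$, and set $t:=\vartheta/\eta$ and $\Psi_u:=tq_u+F$. In orthonormal coordinates on $H$, let
$$U:=\sqrt{\eta/d}\;\mathbb Z^d\cap[-n,n]^d .$$
Then $|U|=O_n(\eta^{-d/2})$, and every point of $[-n,n]^d$ is within distance $\sqrt\eta$ of $U$.

Changing $u$ by $\Delta u$ changes $\nabla\Psi_u$ by $-tP^\top\Delta u$. The Hessian is unchanged and dominates $tP^\top P$. Hence the decrement grows by at most $\sqrt t\,\|\Delta u\|$. By (S2), we can move the reference point by a distance $\sqrt\eta$, staying centered, in
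$$\lceil10\sqrt\vartheta\,\rceil \tag{2}$$
Newton steps.

### 4.2 The Algorithm

**Algorithm 4.1 (Building the Library)**

1. Starting from $x^0$, compute a point centered for $\vartheta q_0+F$ by Lemma 3.3.
2. Compute a point centered for $\Psi_0$ by Lemma 3.1.
3. Move the reference point along the edges of a spanning tree of the grid $U$, as in (2). For each $u\in U$, store a point $x_u$ centered for $\Psi_u$ and the value $\Psi_u(x_u)$.

**Algorithm 4.2 (Warm Start for a Weight Vector $z$ and an Accuracy $\varepsilon\le\eta$)**

1. For $u\in U$ put $\nu(u):=\Psi_u(x_u)+t\langle\zeta,u\rangle$. Let $U_z:=\{u\in U\mid\nu(u)\le\min_U\nu+\vartheta\}$.
2. Let $c$ be the centroid of $\operatorname{conv}U_z$, taken in its affine hull.
3. Starting from a grid point nearest to $c$, compute a point $x$ centered for $\Psi_c$, as in (2).
4. Starting from $x$, compute a point centered for $g:=t\langle z,f\rangle+F$ by Lemma 3.3.
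5. Increase $t$ to $2\vartheta/\varepsilon$ by Lemma 3.1.

Steps 1 and 2 of Algorithm 4.2 take place in dimension $d$ and make no oracle calls. The only property of the centroid that we use is the classical inclusion [5]
$$c+(c-u)/d\in\operatorname{conv}U_z\qquad(u\in U_z). \tag{3}$$
A point with this property can also be found by linear programming.

### 4.3 Analysis

**The library.** Consider Step 1 of Algorithm 4.1, and let $x^*$ minimize $\vartheta q_0+F$. We have $\langle\nabla q_0(x^0),x^0-x^*\rangle\le1+n/2$. The number $a:=\langle\nabla F(x^0),x^0-x^*\rangle$ is at most $\|x^0-x^*\|_{x^0,F}/10$, so Lemma 3.2 gives $a\le\vartheta$. Step 1 therefore takes $O(\sqrt{n\vartheta})$ Newton steps. Step 2 takes $O(1+\sqrt\vartheta\ln(1/\eta))$ steps, and Step 3 takes $O(\sqrt\vartheta\,|U|)$ steps.

Now let $z\in Z$, and let $y$ minimize $\langle z,f\rangle$ over $G$. Choose $u\in U$ within distance $\sqrt\eta$ of $\pi(y)-\zeta$. Lemma 3.1 gives $q_u(x_u)\le q_u(y)+2\eta$. By (1),
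$$\langle z,f(x_u)\rangle\le\langle z,f(y)\rangle+\eta/2+2\eta .$$
Thus the library is itself a $3\eta$-approximation.

**The warm start.** We show that Step 4 of Algorithm 4.2 takes $O(\sqrt{n\vartheta})$ steps. From now on let $x^*$ minimize $g$, and put $u^*:=\pi(x^*)-\zeta$. Define
$$V(u):=\min_{y}\Big\{g(y)-g(x^*)+\frac t2\|\pi(y)-\zeta-u\|^2\Big\}.$$
This function is convex, differentiable and nonnegative. Its definition gives
$$V(u)\le\frac t2\|u-u^*\|^2,\qquad V(u')\le2V(u)+t\|u'-u\|^2. \tag{4}$$
By (1), the minimum defining $V(u)$ is attained at the minimizer of $\Psi_u$. By (S2), there is a constant $\nu_0$ such that $0\le\nu(u)-V(u)-\nu_0\le1/100$ on $U$.

Choose $u^\circ\in U$ within distance $\sqrt\eta$ of $u^*$. Then $V(u^\circ)\le\vartheta/2$. It follows that $u^\circ\in U_z$ and that $V\le2\vartheta$ on $\operatorname{conv}U_z$. By (3), the point $c+(c-u^*)/d$ is within distance $\sqrt\eta$ of $\operatorname{conv}U_z$. By (4), $V$ is at most $5\vartheta$ at that point. Convexity now gives
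$$\langle\nabla V(c),c-u^*\rangle\le5d\vartheta .$$

Let $\bar x$ minimize $\Psi_c$, and put $b:=\pi(\bar x)-\zeta-c$. Then
$$\nabla V(c)=-tb,\qquad\nabla g(\bar x)=-tP^\top b,\qquad t\|b\|^2\le2V(c)\le4\vartheta .$$
Since $\pi(\bar x)-\pi(x^*)=b+c-u^*$, we obtain
$$\bar D:=\langle\nabla g(\bar x),\bar x-x^*\rangle=-t\|b\|^2+\langle\nabla V(c),c-u^*\rangle\le5d\vartheta .$$
Because $\nabla g(\bar x)=\nabla F(\bar x)-\nabla F(x^*)$, (S3) gives $\langle\nabla F(\bar x),\bar x-x^*\rangle\le\bar D+\vartheta$. Hence $\|\bar x-x^*\|_{\bar x,F}=O(n\vartheta)$ by Lemma 3.2.

It remains to pass from $\bar x$ to the computed point $x$. By (S2), both $\|x-\bar x\|_{\bar x,F}$ and $\sqrt t\,\|P(x-\bar x)\|$ are at most $1/8$. Using (S1),
$$\begin{aligned}\langle\nabla g(x),x-x^*\rangle&=\bar D-t\langle b,P(x-\bar x)\rangle+\langle\nabla F(x)-\nabla F(\bar x),x-x^*\rangle\\&\le5d\vartheta+\tfrac14\sqrt\vartheta+\tfrac17\big(\tfrac18+\|\bar x-x^*\|_{\bar x,F}\big)=O(n\vartheta).\end{aligned}$$
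Lemma 3.3 now gives the bound on Step 4. Steps 3 and 5 are covered by (2) and Lemma 3.1. We have proved the following.

**Theorem 4.3 (Upper Bound)** *Let $0<\eta\le1$. Algorithm 4.1 takes $O_n(\sqrt\vartheta\,\eta^{-(n-1)/2})$ Newton steps and returns a $3\eta$-approximation of the efficient set. Afterwards, for every $z\in Z$ and $0<\varepsilon\le\eta$, Algorithm 4.2 computes an $\varepsilon$-solution for $z$ in*
$$O\big(\sqrt\vartheta\,(\sqrt n+\ln(\eta/\varepsilon))\big)$$
*Newton steps.*

## 5 Hiding Many Scalar Programs in One Barrier

### 5.1 The General Idea

The variables will be $x=(y,\xi)$, where $y$ ranges over the unit ball of $\mathbb R^n$ and determines the criteria. Each weight vector is optimized in its own cap of the ball. We cut every cap by a sequence of parallel hyperplanes, called *walls*. Above each wall, the feasible set bends into a secret coordinate of $\xi$. A feasible point beyond the wall must follow this bend, so the secrets have to be found one after another.

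Chains of hidden directions go back to Nemirovski and Yudin [13]. The geometric picture recalls bending along disjoint hyperplanes of hyperbolic space [11]. What has to be shown here is that a barrier with parameter $O(N^2)$ can carry on the order of $N$ bends for each halving of the optimality gap, in any number of caps.

### 5.2 The Construction

Let $z_1,\dots,z_K\in Z$ have mutual distances at least $\delta\in(0,1]$, and assume
$$\Lambda:=\ln\frac{\delta^2}{320\,n^{3/2}\varepsilon}\ge1. \tag{5}$$
Put $v_j:=z_j/\|z_j\|$ and $\kappa:=\delta^2/(32n)$, and define the caps
$$C_j:=\{y\mid\|y\|<1,\ \langle v_j,y\rangle>1-\kappa\}.$$

These caps are pairwise disjoint. Indeed, $y\in C_j$ implies $\|y-v_j\|^2<2\kappa$, so a common point of two caps would give $\|v_j-v_{j'}\|<\delta/(2\sqrt n)$. But $z_j=v_j/\langle e,v_j\rangle$ with $\langle e,v_j\rangle\ge1$, and hence $\|z_j-z_{j'}\|\le(1+\sqrt n)\|v_j-v_{j'}\|<\delta$.

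Let $N\ge200$ be an integer. Define $\alpha_0$ and $\alpha^*$ by
$$\tanh\alpha_0=1-\kappa,\qquad\tanh\alpha^*=1-10\sqrt n\,\varepsilon .$$
Since $\operatorname{artanh}(1-u)=\frac12\ln((2-u)/u)$, we have $\alpha^*-\alpha_0\ge\Lambda/2$. Put $\alpha_i:=\alpha_0+6i/N$ and $L:=\lfloor N(\alpha^*-\alpha_0)/6\rfloor-1$. Then
$$\alpha_{L+1}\le\alpha^*,\qquad L\ge\max\{12,\ N\Lambda/24\}. \tag{6}$$
For $\|y\|<1$, $1\le j\le K$ and $1\le i\le L$, set
$$\rho(y):=\sqrt{1-\|y\|^2},\qquad s_{ji}(y):=\frac{N(\cosh\alpha_i\,\langle v_j,y\rangle-\sinh\alpha_i)}{\rho(y)} .$$
The wall $(j,i)$ is the set where $s_{ji}=0$.

Along a line, put $r:=\dot\rho/\rho$ and $k:=(-\ddot\rho/\rho)^{1/2}$. Differentiating the quadratic function $\rho^2$ two and three times gives
$$k^2=r^2+\|\dot y\|^2/\rho^2,\qquad(k^2)^{\textstyle\cdot}=-4rk^2. \tag{7}$$

**Lemma 5.1** *Let $b_j(y):=\operatorname{artanh}\langle v_j,y\rangle$.*

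*(a) The function $s_{ji}$ has the sign of $b_j-\alpha_i$, and $|s_{ji}|\ge N|b_j-\alpha_i|$.*

*(b) Outside $C_j$ we have $s_{ji}\le-6$. If $s_{ji}\le3$, then $s_{jl}\le-3$ for all $l>i$. In particular, at each $y$ at most one of the numbers $s_{ji}(y)$ lies in $(-3,3)$.*

*(c) Along every line, $\dot s_{ji}^2\le(N^2+s_{ji}^2)k^2$.*

**Proof:** We have $s_{ji}=N\sinh(b_j-\alpha_i)/(\rho\cosh b_j)$ and $\rho\cosh b_j\le1$. This proves (a). Part (b) follows from (a), the spacing of the $\alpha_i$, and the disjointness of the caps.

For (c), use the Lorentz form $[(a,y),(a',y')]:=-aa'+\langle y,y'\rangle$. The vector $X:=(1,y)/\rho$ satisfies $[X,X]=-1$, $[X,\dot X]=0$ and $[\dot X,\dot X]=k^2$. The vector $Y:=(\sinh\alpha_i,\cosh\alpha_i\,v_j)$ satisfies $[Y,Y]=1$ and $s_{ji}=N[Y,X]$. Its projection $Y+[Y,X]X$ onto the orthogonal complement of $X$ has square $1+[Y,X]^2$. The form is positive definite on that complement, so the Cauchy–Schwarz inequality gives (c). □

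Let $\beta:=A_1N^2$, where the absolute integer constant $A_1\ge2$ is fixed below, and let $\ell:=4\beta$. Give each wall an arbitrary *label* $a(j,i)\in\{1,\dots,\ell\}$. Different walls may have the same label. With $e_a$ denoting the unit vectors of $\mathbb R^\ell$, define for $x=(y,\xi)\in\mathbb R^n\times\mathbb R^\ell$
$$w(x):=\frac\xi{\rho(y)}-\sum_{j,i}\max\{s_{ji}(y),0\}\,e_{a(j,i)},$$
$$\mathcal D:=\{x\mid\|y\|<1,\ w_a(x)>-1\text{ for all }a\}.$$
The set $\mathcal D$ is open. It is convex because each $\rho(1+w_a)$ is concave.

Let $\psi(w):=w-\ln(1+w)$. Fix an even convex $C^\infty$ function $\mu$ with $\mu(0)=1$ and $\mu(s)=|s|$ for $|s|\ge2$. A suitable mollification of $|s|$ will do. Then $|\mu'|\le1$ and $\max\{1,|s|\}\le\mu(s)\le|s|+1$. The bends are smoothed by the correction
$$R(w,s):=\psi\Big(w+\frac{|s|+\mu(s)}2\Big)-\psi(w+|s|).$$
It vanishes for $|s|\ge2$. Moreover $R(0,s)\ge0$, and $R\le1/2$ because $\psi'\le1$.

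On $\mathcal D$ define
$$S(x):=\rho\Big(\beta-\sum_{a=1}^\ell\psi(w_a)+\sum_{j,i}R(w_{a(j,i)},s_{ji})\Big). \tag{8}$$
The instance is
$$G:=\operatorname{cl}\{x\in\mathcal D\mid S(x)>0\},\qquad F:=-\vartheta\ln S,\qquad f(x):=\frac{e-y}2,\qquad x^0:=0. \tag{9}$$

### 5.3 Self-Concordance

**Lemma 5.2** *If $A_1$ is a sufficiently large absolute constant, then $S$ is $C^\infty$ and concave on $\mathcal D$. Along every line,*
$$|\dddot S|\le O(1)\,\rho^{-1/2}(-\ddot S)^{3/2}.$$

**Proof:** *Local form.* Fix a point of $\mathcal D$. Suppose first that $|s|\le2$ there for one function $s=s_{ji}$, and renumber the coordinates so that $a(j,i)=1$. Replace $w_1$ by the two functions
$$w_+:=w_1+\max\{s,0\},\qquad w_-:=w_+-s .$$
Their minimum is $w_1$ and their maximum is $w_1+|s|$. For the rest of this proof, $w$ denotes the vector indexed by $I:=\{+,-,2,\dots,\ell\}$.

By Lemma 5.1(b), no other wall is near the point. Therefore, in a neighborhood of it, every $\rho w_a$ with $a\in I$ is affine, and $S=-\rho\,\Phi(w)$ with
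$$\Phi(w):=-\beta+\sum_{a\in I}\psi(w_a)-\hat\psi(w),\qquad\hat\psi:=\psi(\hat w),\qquad\hat w:=\frac{w_++w_-+\mu(w_+-w_-)}2 .$$
If $|s_{ji}|>2$ for all walls, the same holds with $I=\{1,\dots,\ell\}$ and without the term $\hat\psi$. In both cases $S$ is smooth. The estimates below cover both cases.

*Derivatives.* Since $\rho w$ is affine, $\ddot w=k^2w-2r\dot w$. For a function $\phi$ of $w$, define
$$E(\phi):=\phi''[\dot w,\dot w]+k^2(\phi'[w]-\phi),\qquad J(\phi):=\phi'''[\dot w,\dot w,\dot w]+3k^2\phi''[w,\dot w].$$
Both are linear in $\phi$. Direct differentiation gives $(\rho\phi)^{\textstyle\cdot\cdot}=\rho E(\phi)$. Using (7), the derivative of $E(\phi)$ is $J(\phi)-4rE(\phi)$. Hence
$$-\ddot S=\rho E(\Phi),\qquad-\dddot S=\rho\,(J(\Phi)-3rE(\Phi)). \tag{10}$$

*The separable terms.* Put $p_a:=\dot w_a/(1+w_a)$, and for scalar $u>-1$ put
$$\chi(u):=u\psi'(u)-\psi(u)=\psi\Big(\frac{-u}{1+u}\Big)\ge0 .$$
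The part $\Phi_0:=-\beta+\sum_I\psi(w_a)$ has
$$E(\Phi_0)=\beta k^2+\sum_I\big(p_a^2+k^2\chi(w_a)\big)=:Q,\qquad J(\Phi_0)=\sum_I\Big(-2p_a^3+3k^2p_a\frac{w_a}{1+w_a}\Big).$$
The inequality $|u|\le2+2\psi(u)$ gives $|w_a|/(1+w_a)\le2+2\chi(w_a)$. Since $\sqrt{|I|}\le3\beta$,
$$|J(\Phi_0)|\le2Q^{3/2}+6k^2\sqrt{|I|\,Q}+6Q^{3/2}=O(Q^{3/2}). \tag{11}$$

*The term $\hat\psi$.* Here $|s|\le2$. For $a\in\{+,-\}$, the properties of $\mu$ give
$$\hat w\ge-1/2,\qquad0\le\hat w-w_a\le2,\qquad|\dot{\hat w}-\dot w_a|\le|\dot s| .$$
Put $\hat p:=\dot{\hat w}/(1+\hat w)$. Then $|\hat p|\le|p_a|+2|\dot s|$ for both signs $a$. Since also $\chi'(u)=u/(1+u)^2\le1/4$, we obtain
$$\hat p^2\le\tfrac34(p_+^2+p_-^2)+12\dot s^2,\qquad\chi(\hat w)\le\tfrac12\big(\chi(w_+)+\chi(w_-)\big)+\tfrac12. \tag{12}$$
We have $|\psi'(\hat w)|\le1$ and $\hat w'[w]=\hat w+(s\mu'(s)-\mu(s))/2=\hat w+O(1)$. The chain rule therefore gives
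$$\hat\psi''[\dot w,\dot w]=\hat p^2+O(\dot s^2),\qquad\hat\psi'[w]-\hat\psi=\chi(\hat w)+O(1),$$
$$\hat\psi'''[\dot w,\dot w,\dot w]=O(|\hat p|^3+|\dot s|^3),\qquad\hat\psi''[w,\dot w]=O(|\hat p|+|\dot s|),$$
with constants that depend only on $\mu$.

By Lemma 5.1(c), $\dot s^2\le5N^2k^2$. Together with (12), this yields
$$E(\hat\psi)\le\tfrac34\sum_{a=\pm}\big(p_a^2+k^2\chi(w_a)\big)+O(N^2k^2).$$
Choose $A_1$ so that the last term is at most $\frac34\beta k^2$. Then
$$E(\Phi)=Q-E(\hat\psi)\ge Q/4 ,$$
which proves concavity.

Finally, $\hat p^2$, $\dot s^2$, $k^2$ and $r^2$ are all $O(Q)$. Thus $J(\hat\psi)=O(Q^{3/2})$, and the bound on $\dddot S$ follows from (10) and (11). □

**Lemma 5.3** *There is an absolute constant $A_2\ge4$ such that, for $\vartheta\ge A_2\beta$ and all labels, (9) is an instance in the sense of Section 2. The projection of $G$ onto the variables $y$ is the closed unit ball.*

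**Proof:** The set $\{S>0\}$ is open and convex. At most one correction term in (8) is nonzero at any point. Hence, on this set,
$$S\le(\beta+1)\rho,\qquad\sum_a\psi(w_a)\le\beta+1 .$$
The second inequality keeps every $w_a$ in a compact subset of $(-1,\infty)$. Thus $G$ is bounded, and each boundary point with $\|y\|<1$ lies in $\mathcal D$ and has $S=0$. The first inequality shows that $S\to0$ at boundary points with $\|y\|=1$ as well. So $F$ tends to infinity at the boundary.

Put $\sigma:=\dot S/S$ and $B:=-\ddot S/S\ge0$. Then
$$\dot F=-\vartheta\sigma,\qquad\ddot F=\vartheta(B+\sigma^2),\qquad\dddot F=-\vartheta\big(\dddot S/S+3\sigma B+2\sigma^3\big).$$
In particular, $\dot F^2\le\vartheta\ddot F$. By Lemma 5.2,
$$|\dddot S|/S\le O(1)\sqrt{S/\rho}\;B^{3/2}\le O(\sqrt\beta)\,B^{3/2}.$$
Hence $|\dddot F|\le O(\sqrt{\beta/\vartheta})\,\ddot F^{3/2}$, which is at most $2\ddot F^{3/2}$ if $A_2$ is large.

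For every $y$ with $\|y\|<1$, the choice of $\xi$ with $w=0$ gives $S\ge\beta\rho>0$. This proves the statement on the projection, and $f(G)\subseteq[0,1]^n$ follows. Near the origin, $S=\rho(\beta-\sum_a\psi(\xi_a/\rho))$, so $\nabla F(0)=0$. □

Neither $A_1$ nor $A_2$ depends on $n$ or on the number of walls.

### 5.4 Analysis

Choose the labels independently and uniformly. At a point $x\notin\operatorname{int}G$, let the oracle return a supporting hyperplane at the point where the segment $[0,x]$ leaves $\operatorname{int}G$. If $\|y\|=1$ at that point, it uses the tangent plane of the unit sphere. Otherwise it uses the normal $\nabla S$, which is nonzero there because $S$ is concave and $S(0)>0$.

For a call at $x=(y,\xi)$, consider the *ray* $\{\tau x\mid0\le\tau\le1,\ \|\tau y\|<1\}$. Its $y$-part stays in a cap once it has entered it, so it meets at most one cap. If it meets none, the answer does not depend on the labels.

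Suppose it meets $C_j$. Let $x_i$ be the first point of the ray with $s_{ji}=3$, if there is one. We say that the call *passes* wall $i$ if $x_i$ exists and belongs to $\operatorname{int}G$. We give the method additional information by the following rule:

> Disclose $a(j,1)$. For $i=1,\dots,L-1$, disclose $a(j,i+1)$ if the call passes walls $1,\dots,i$.

**Lemma 5.4** *The disclosed labels determine the answer of the oracle. Conditionally on the past, each call discloses at most two new labels in expectation.*

**Proof:** Consider the part of the ray up to $x_i$, or the whole ray if $x_i$ does not exist. On this part $s_{ji}\le3$. By Lemma 5.1(b), $\mathcal D$ and $S$ depend near it only on $a(j,1),\dots,a(j,i)$. These labels therefore decide whether wall $i$ is passed. If it is not passed, the rest of the ray lies outside $\operatorname{int}G$ by convexity, so these labels also determine the answer. If all walls are passed, every label of the cap has been disclosed.

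The rule thus examines labels one at a time, and those not yet examined remain independent and uniform. Suppose that $a(j,i)$ is about to be disclosed for the first time and that $x_i$ exists. At $x_i$ all correction terms in (8) vanish, and
$$w=\bar w-3e_{a(j,i)},$$
where $\bar w$ is determined by $x$ and the earlier labels.

Let $\mathcal A$ be the set of values of $a(j,i)$ for which wall $i$ is passed. Every $a\in\mathcal A$ has $\bar w_a>2$, by the definition of $\mathcal D$. If $\mathcal A$ is nonempty, give the label one value from $\mathcal A$. The condition $S(x_i)>0$ then implies
$$(|\mathcal A|-1)\,\psi(2)<\beta .$$
Since $\psi(2)>0.9$, we get $|\mathcal A|\le2\beta=\ell/2$.

Hence each new label is followed by another one in the same call with probability at most $1/2$. The expected number of new labels is at most $\sum_{i\ge0}2^{-i}=2$. □

**Theorem 5.5 (Lower Bound)** *There are absolute constants $c_0>0$ and $\vartheta_0$ with the following property. Let $\vartheta\ge\vartheta_0$, let $z_1,\dots,z_K\in Z$ have mutual distances at least $\delta\in(0,1]$, and assume (5). Then every method that computes an $\varepsilon$-solution for each $z_j$ makes at least*
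$$c_0\,K\sqrt\vartheta\;\ln\frac{\delta^2}{320\,n^{3/2}\varepsilon}$$
*calls in expectation on some instance with a $C^\infty$ barrier and $m\le n+\vartheta$. The same holds for methods that only estimate the $K$ optimal values to within $\varepsilon$.*

**Proof:** Take $N:=\lfloor\sqrt{\vartheta/(A_1A_2)}\rfloor$, which is at least $200$ if $\vartheta_0$ is large. Then $m=n+4\beta\le n+\vartheta$. Let $T$ be the expected number of calls, averaged over the labels.

*Solutions.* We have
$$\langle z_j,f(x)\rangle-\min_G\langle z_j,f\rangle=\tfrac12\|z_j\|\,(1-\langle v_j,y\rangle),\qquad\|z_j\|\ge1/\sqrt n .$$
An $\varepsilon$-solution $x$ for $z_j$ therefore satisfies $\langle v_j,y\rangle\ge1-2\sqrt n\,\varepsilon>\tanh\alpha^*$. Moreover $[0,x)\subset\operatorname{int}G$. By (6) and Lemma 5.1(a), a call at $x$ passes all walls of $C_j$.

Append $K$ calls at the returned points. With probability at least $2/3$, all $KL$ labels have then been disclosed. Lemma 5.4 gives $\frac23KL\le2(T+K)$. By (6),
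$$T\ge KL/4\ge KN\Lambda/96 .$$
Some choice of labels attains at least this average.

*Optimal values.* Put $\gamma:=5\sqrt n\,\varepsilon$ and $u_j:=(1-\langle v_j,y\rangle)/\gamma$. Choose independent fair bits $\iota_j$. For every $j$ with $\iota_j=1$, add the constraint $u_j\ge1$ to $G$. This raises the optimal value for $z_j$ by $\gamma\|z_j\|/2>2\varepsilon$ and leaves the other optimal values unchanged.

Fix a convex $C^\infty$ function $\omega$ on $(1,\infty)$ that vanishes on $[2,\infty)$ and satisfies $\omega''(u)=(u-1)^{-2}$ near $1$. Then
$$|\omega'|=O\big((1+\omega'')^{1/2}\big),\qquad|\omega'''|=O\big((1+\omega'')^{3/2}\big).$$
Let $F_1:=F+\sum_{j:\iota_j=1}\omega(u_j)$. Since $2\gamma<\kappa$, at most one $j$ has $u_j\le2$ at any point. Since $u_j>0$ on the interior of the original set $G$, (S1) gives $\dot u_j^2\le u_j^2\ddot F$. Thus $(1+\omega'')\dot u_j^2\le4\ddot F_1$ wherever the $j$th term is active. It follows that
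$$\dot F_1^2=O(\vartheta)\,\ddot F_1,\qquad|\dddot F_1|=O(1)\,\ddot F_1^{3/2}.$$
An absolute multiple of $F_1$ is therefore a barrier for the new set, with parameter $O(\vartheta)$ and minimizer $0$. Running the construction with $\vartheta$ divided by an absolute constant makes this parameter at most $\vartheta$.

Treat $\iota_j$ as one more label, disclosed when all $L$ walls of $C_j$ are passed. If some wall is not passed, the relevant part of the ray has $b_j\le\alpha_L+3/N<\alpha^*$, that is, $u_j>2$. Hence Lemma 5.4 remains valid. When the ray leaves through a new constraint, the oracle returns that constraint.

If some bit remains undisclosed, the method succeeds with conditional probability at most $1/2$. All bits, and hence all labels, must therefore be disclosed with probability at least $1/3$. This gives $KL/3\le2T$, and (6) completes the proof. □

## 6 The Complexity of the Efficient Set and the Value of Warm Starts

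We now combine the two bounds.

**Theorem 6.1 (Complexity)** *Let $n\ge2$, $\vartheta\ge\vartheta_0$ and $0<\varepsilon\le\varepsilon_n:=n^{-7/2}/1000$. In the model of Section 2, the following hold up to factors that depend only on $n$.*

*(a) The least worst-case cost of computing an $\varepsilon$-approximation of the efficient set is*
$$\sqrt\vartheta\;\varepsilon^{-(n-1)/2}.$$

*(b) The least cost of computing $\varepsilon$-solutions for $M\ge1$ given weight vectors, in the worst case over instances and weights, is*
$$\sqrt\vartheta\;\bar M\Big(1+\ln\frac{\bar M^{-2/(n-1)}}\varepsilon\Big),\qquad\bar M:=\min\{M,\ \varepsilon^{-(n-1)/2}\}.$$

*The upper bounds are attained by deterministic Newton methods in every dimension. The lower bounds hold for randomized methods, already with $m\le n+\vartheta$.*

**Proof:** Theorem 4.3 with $\eta=\varepsilon/3$ gives the upper bound in (a), and also in (b) when $M\ge\varepsilon^{-d/2}$. For smaller $M$, build the library with $\eta=M^{-2/d}$ and run Algorithm 4.2 for each weight vector.

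For the lower bound in (b), put
$$K:=\min\{M,\ \lfloor(\varepsilon_n/\varepsilon)^{d/2}\rfloor\},\qquad\delta:=K^{-1/d}/d .$$
Let each of the first $d$ coordinates of $z$ range over $0,\delta,\dots,(\lceil K^{1/d}\rceil-1)\delta$. This gives at least $K$ points of $Z$ with mutual distances at least $\delta$. Since $K^{-2/d}/\varepsilon\ge1/\varepsilon_n$, we have $\Lambda\ge\ln(1000/320)>1$. Moreover $K\le\bar M=O_n(K)$, and
$$1+\ln(\bar M^{-2/d}/\varepsilon)\le\Lambda+O_n(1)=O_n(\Lambda).$$
Theorem 5.5 now proves (b).

From an $\varepsilon$-approximation one can select an $\varepsilon$-solution for any weight vector without further calls. So (b) with $M\ge\varepsilon^{-d/2}$ gives the lower bound in (a). □

For $M=1$, part (b) is the familiar order $\sqrt\vartheta\ln(1/\varepsilon)$. As $M$ grows, the cost per point decreases until it reaches the order $\sqrt\vartheta$ at $M=\varepsilon^{-(n-1)/2}$. Beyond that value, further points need no further Newton steps.

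The theorem also settles the interactive situation, in which a decision maker supplies the weights only after some preprocessing has been done.

**Corollary 6.2** *There is a constant $c_n>0$ such that the following holds under the assumptions of Theorem 6.1. Let $1\le W\le c_n\varepsilon^{-(n-1)/2}$. Suppose that a deterministic method makes at most $\sqrt\vartheta\,W$ calls before it sees the weight vector. Then, in the worst case, it needs at least*
$$c_n\sqrt\vartheta\,\Big(1+\ln\frac{W^{-2/(n-1)}}\varepsilon\Big)$$
*further calls to find an $\varepsilon$-solution. Algorithm 4.2 attains this order for every weight vector after $O_n(\sqrt\vartheta\,W)$ preprocessing steps.*

**Proof:** Let $c\le1$ be the constant in the lower bound of Theorem 6.1(b), and put $M:=\lceil2W/c\rceil$. For small $c_n$ we have $M\le\varepsilon^{-d/2}$. If $T$ further calls always suffice, then reusing the preprocessing for $M$ weight vectors gives
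$$\sqrt\vartheta\,W+MT\ge c\sqrt\vartheta\,M\big(1+\ln(M^{-2/d}/\varepsilon)\big).$$
Hence $T\ge\frac c2\sqrt\vartheta\,(1+\ln(M^{-2/d}/\varepsilon))$. Since $M=O_n(W)$, the lower bound follows. The upper bound is Theorem 4.3 with $\eta=W^{-2/d}$. □

These are worst-case results for a black-box barrier. They do not exclude faster methods that use an explicit description of $G$, for example in linear programming. Nor do they exclude adaptive savings when the efficient set is simple, as envisaged in [9, Section 8.3]. We have counted oracle calls and Newton steps rather than arithmetic operations, and we have not optimized the dependence on $n$.
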